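# POLYLOGARITHMIC PRECONDITIONING OF THE ALTERNATING LINEAR SCHEME FOR KRONECKER-DOMINANT OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating linear scheme (ALS) and its two-site version (MALS) reduce a symmetric positive definite system with matrix $A$ to micro-systems with matrices $A_i$. Holtz, Rohwedder, and Schneider proved that $\operatorname{cond}A_i\le\operatorname{cond}A$. We construct randomized preconditioners $C_i$ such that, with high probability and in exact arithmetic, $\operatorname{cond}(C_iA_i)\le(1+\varepsilon)\operatorname{cond}(B^{-1}A)$. Here $B$ is any given Kronecker-dominant operator, that is, a sum of diagonally dominant Kronecker terms and of squares of Hermitian Kronecker sums. This class contains the identity, Laplace-like operators, and Galerkin discretizations of diffusion with an arbitrary constant anisotropy. If $B$ has $R$ terms, then setting up and applying $C_i$ takes $R$ times a polylogarithmic number of operations with Kronecker products, whose three or four factors are never merged. For dominant $A$, the micro-systems thus get condition number $1+\varepsilon$. The main tool is a multilevel preconditioner for weighted Laplacians of arbitrary unitary matrices, built from random words in these matrices. We also prove a lower bound for preconditioners that treat the tensor factors separately and have bounded norm and small failure probability. In this model, a comparable improvement for all positive definite operators is impossible.

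**Key words.** alternating linear scheme, density matrix renormalization group, tensor train, condition number, preconditioning, Kronecker product, spectral sparsification, matrix martingales

**AMS subject classifications.** 15A69, 65F08, 65F10, 68W20

## 1. Introduction.

Discretizing a partial differential equation in $d$ variables on a product grid gives a linear system with $n^d$ unknowns. The tensor train (TT) format [15] makes such systems accessible by describing the unknown through $d$ small components. A standard way to compute them is the alternating linear scheme of Holtz, Rohwedder, and Schneider [7], which optimizes one component (ALS) or two neighboring components (MALS) at a time. Each such micro-iteration is a Galerkin system with about $r^2n$ or $r^2n^2$ unknowns, where $r$ is the TT rank. Elimination costs $O(r^6n^3)$ operations already for ALS, so these systems are usually solved by conjugate gradients.

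The basic stability result is [7, Theorem 4.1]. If $A$ is symmetric positive definite and the fixed components are orthonormalized, then each micro-matrix $A_i$ has its spectrum between the extreme eigenvalues $\Lambda_{\min}$ and $\Lambda_{\max}$ of $A$. Hence
$$\operatorname{cond}A_i\le\operatorname{cond}A.\tag{1.1}$$
Local convergence of the sweeps [19] and rank-adaptive variants [6] have since been analyzed, while (1.1) remains the general estimate for the micro-systems; see [8] for a recent use. It guarantees only $O(\sqrt{\operatorname{cond}A})$ inner iterations per digit, which is little help for fine meshes, strong anisotropy, or strong coupling.

Several remedies are known. A Laplace-like operator, that is, a Kronecker sum, keeps its form under the Galerkin projection, and the projected operator can be inverted by diagonalization or exponential sums. This gives robust local preconditioners when $A$ is spectrally close to such an operator [10, 11, 12], and it is the closest precedent for the present work. Block Jacobi and rank-one preconditioners are also in use [16, 18]. Alternatively, one can precondition $A$ globally if a good low-rank approximate inverse is available. Such an operator was constructed for quantized elliptic problems in [1] and is sought numerically in [21]. The obstacle to going further is familiar from matrix equations: the standard fast direct solvers handle at most two Kronecker terms [2, 23].

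In this paper, we admit a much larger class of comparison operators $B$, which we call Kronecker-dominant. They may have any number $R$ of noncommuting terms, and their couplings need not be small. For each given $B$ of this kind and each iterate, we construct $C_i$ such that, with high probability,
$$\operatorname{cond}(C_iA_i)\le(1+\varepsilon)\operatorname{cond}(B^{-1}A).\tag{1.2}$$
The choice $B=I$ gives (1.1) up to the factor $1+\varepsilon$. If $A$ itself is dominant, the right-hand side is $1+\varepsilon$. For ALS, the cost of $C_i$ is $R(r^3n+r^2n^2+n^3)$, and for a class of finite difference operators it is $Rr^3n$. Both counts hold up to a factor that is polylogarithmic in the size of the micro-system, the spectral range and weights of $B$, and the tolerances. We know of no earlier preconditioner for these systems with such a guarantee. The result is asymptotic: the logarithms have exponent ten, the constants are large, and we make no claim about practical speed.

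The multilevel recursion follows the idea of Peng and Spielman [17], who invert graph Laplacians by repeatedly squaring and sparsifying a random walk; see also [4, 20], and [13] for related sampling of quantum channels. Their sparsifiers select individual edges, which would destroy the Kronecker structure. We sample only products of the given unitary matrices. The main point is that polylogarithmically many such products per generator give a *relative* spectral approximation on every level. The martingale in the proof is the one used for random product formulas in [3], and its use for displacement estimates is in the spirit of [14]. What we add is a variance estimate in the energy norm that survives repeated resampling and arbitrary weights.

Section 2 fixes the notation and introduces dominant operators. Section 3 develops the preconditioner for general unitary matrices. Section 4 applies it to ALS and MALS and proves (1.2), and section 5 discusses assembly and complexity. Section 6 shows that separable preconditioners cannot achieve (1.2), and that within a natural model some hypothesis on the operator is necessary.

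## 2. Micro-systems and dominant operators.

We first recall the equations to be solved and then describe the operators used to precondition them.

### 2.1. Notation and micro-iteration equations.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\operatorname{Re}T=(T+T^*)/2$. For positive definite $C$ and $A$, the number $\operatorname{cond}(CA)$ is the ratio of the extreme eigenvalues of $CA$.

Let $A$ be symmetric positive definite on $V=\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_d}$. A micro-iteration groups the modes into $q$ blocks, $V=V_1\otimes\dots\otimes V_q$, and solves
$$A_iv=P^Tf,\qquad A_i=P^TAP,\qquad P=P_1\otimes\dots\otimes P_q.\tag{2.1}$$
Here $P$ is the retraction matrix of [7, section 3.3]. We assume that $P_\nu$ has $m_\nu$ linearly independent columns and put $N=m_1\cdots m_q$.

For ALS, $q=3$: the blocks consist of the modes before $i$, the mode $i$, and the modes after $i$, and $(m_\nu)=(r_{i-1},n_i,r_i)$. For MALS, $q=4$ and $(m_\nu)=(r_{i-1},n_i,n_{i+1},r_{i+1})$. On the middle blocks, which we call *site blocks*, $P_\nu$ is the identity. The update of an inner node of a binary tree format also has the form (2.1), with $q=3$ and all $m_\nu\le r$. Constants in $O(\cdot)$ may depend on $q$.

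We work in exact arithmetic. A singular value or Hermitian eigenvalue decomposition of order $m$ counts as $O(m^3)$ operations, and a random draw as one operation. Multiplying two Kronecker products with factors of orders $m_\nu$, or applying one to a vector, then takes $O(\mathcal W)$ operations, where
$$\mathcal W=N\sum_\nu m_\nu+\sum_\nu m_\nu^3.\tag{2.2}$$

### 2.2. Dominant operators.

The maps $E_\nu$ in the following definition allow for mass matrices and Galerkin discretizations.

**Definition 2.1.** *A symmetric positive definite matrix $B$ on $V$ is Kronecker-dominant, or briefly dominant, with $R$ terms if there are injective linear maps $E_\nu$ from the complexified spaces $V_\nu$ into Hilbert spaces $\mathcal H_\nu$ such that, with $E=\bigotimes_\nu E_\nu$,*
$$\langle Bv,v\rangle=\sum_{a\in\mathcal A}w_a\langle(I-\operatorname{Re}T_a)Ev,Ev\rangle+\sum_{a\in\mathcal A'}\|H_aEv\|^2\tag{2.3}$$
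*for all complex $v$. Here $|\mathcal A|+|\mathcal A'|=R$, $w_a>0$, and*
$$T_a=\bigotimes_\nu T_{a,\nu},\quad\|T_{a,\nu}\|\le1,\qquad H_a=\sum_\nu I\otimes\dots\otimes H_{a,\nu}\otimes\dots\otimes I,$$
*where $H_{a,\nu}$ is a symmetric operator in $\mathcal H_\nu$ whose domain contains the range of $E_\nu$.*

We assume that numbers $0<\lambda\le\Lambda$ are known with
$$\lambda E^*E\preceq B\preceq\Lambda E^*E,\qquad w_a\le\Lambda,\tag{2.4}$$
and put $\kappa=\Lambda/\lambda$. Only $\log\kappa$ enters the cost, so crude bounds suffice. With $F_\nu=E_\nu P_\nu$, the *reduced data* of $B$ are the $m_\nu\times m_\nu$ matrices
$$F_\nu^*F_\nu,\qquad F_\nu^*T_{a,\nu}F_\nu,\qquad F_\nu^*H_{a,\nu}F_\nu,\qquad(H_{a,\nu}F_\nu)^*(H_{a,\nu}F_\nu).\tag{2.5}$$
We say that $B$ has *monomial site factors* if, on each site block, $E_\nu=I$, every $H_{a,\nu}$ is diagonal, and every $T_{a,\nu}$ has at most one nonzero entry in each row and column.

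### 2.3. Examples.

The identity is dominant. So is a positive definite Kronecker sum of positive semidefinite matrices, because each summand is a square. The following operators, when positive definite, are also dominant in every ALS and MALS step.

*(a) Diagonal dominance in the TT format.* Let $A=cI-K$, where $K$ is a symmetric TT operator with core blocks $K_j(\alpha,\beta)\in\mathbb R^{n_j\times n_j}$. Suppose that
$$\sum_{\alpha_1,\dots,\alpha_{d-1}}\ \prod_{j=1}^d\|K_j(\alpha_{j-1},\alpha_j)\|\le c,\qquad\alpha_0=\alpha_d=1.$$
Summing over the indices inside each block gives $K=\sum_aw_aT_a$ with $\sum_aw_a\le c$. The remaining multiple of $I$ is a term with $T_a=0$. Similarly, every symmetric, diagonally dominant constant stencil on a box is dominant. Its factors are truncated shifts, hence monomial.

*(b) Anisotropic diffusion.* Let $B$ be the stiffness matrix of $\int\nabla v\cdot\mathsf a_0\nabla u$ on a tensor product subspace of $H_0^1((0,1)^d)$, where $\mathsf a_0=\sum_{a=1}^dg_ag_a^T$ is any constant positive definite matrix. Let $E$ map coefficients to functions in $L^2$, and take $H_a=-\mathrm i\,g_a\cdot\nabla$. The boundary condition makes its summands symmetric, so (2.3) holds with $R=d$. If $A$ belongs to a variable coefficient with $\mathsf a_0\preceq\mathsf a(x)\preceq\gamma\mathsf a_0$, then $\operatorname{cond}(B^{-1}A)\le\gamma$. Neither the strength nor the direction of the anisotropy is restricted.

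*(c) Coupled oscillators.* Consider the standard finite difference discretization of
$$-\Delta+\sum_jV_j(x_j)+\sum_{j<l}c_{jl}(x_j-x_l)^2,\qquad V_j\ge0,\quad c_{jl}\ge0,$$
with Dirichlet conditions. Each negative second difference is a positive multiple of $I-\operatorname{Re}S_j$, where $S_j$ is a truncated shift. Each $V_j$ is a square, and the coupling is a sum of at most $d$ squares of linear forms. The operator is therefore dominant with $R\le3d$ and monomial site factors, however large the $c_{jl}$ are.

## 3. A multilevel preconditioner built from random words.

This section uses no tensor structure. Let $U_1,\dots,U_R\in\mathbb C^{N\times N}$ be unitary, and suppose that
$$L_0=\sum_{a=1}^Rw_a(I-\operatorname{Re}U_a)\succeq\kappa_0^{-1}I,\qquad w_a>0,\quad\sum_aw_a\le\tfrac12,\quad\kappa_0\ge16.\tag{3.1}$$
We approximate $L_0^{-1}$ using only elements of the group generated by the $U_a$. Section 3.1 gives the algorithm, section 3.2 analyzes one level, and section 3.3 combines the levels.

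### 3.1. The algorithm.

For a unitary $U$, let $b(U)=U-I$, so that
$$I-\operatorname{Re}U=\tfrac12b(U)^*b(U),\qquad b(U^*)=-U^*b(U).\tag{3.2}$$
Let $[U]$ be the measure that puts mass $\frac12$ on each of $U$ and $U^*$. For a finite nonnegative combination $\mathfrak m$ of such measures, with total mass $|\mathfrak m|$, define
$$L(\mathfrak m)=\int(I-U)\,d\mathfrak m(U),\qquad\text{so that}\qquad0\preceq L(\mathfrak m)\preceq2|\mathfrak m|I.$$

The matrix $I-L_0$ is the mean of one step of a random walk on the group. The next level will represent $k$ steps of this walk by $s$ sampled words. A generator of very small weight would be missed by the sample, although it may determine the smallest eigenvalues. We therefore carry it along explicitly until its rescaled weight is large enough.

Given a failure probability $\eta\in(0,\frac12]$, set
$$J=\lceil\log_2\kappa_0\rceil,\quad\theta=\frac1{50J},\quad\rho=\frac R{\theta^2},\quad k=200h^2,\quad s=\frac{2000h^3\rho}{\theta^2},\quad\tau=\frac1{2k\rho},\tag{3.3}$$
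where $h$ is the least positive integer such that
$$e^h\ge\max\{16N\kappa_0/\theta,\ 2NJ(s+2)/\eta\}.\tag{3.4}$$
Since $s=O(RJ^4h^3)$, we have $h=O(\log(NR\kappa_0/\eta))$. Also, $\theta\le1/200$.

On level $j$, generator $a$ has the weight $w_{a,j}=w_a(k/4)^j$. It is *dormant* if $w_{a,j}<\tau$, and it is *fresh* on the first level with $w_{a,j}\ge\tau$. Finally, define the polynomials
$$\sigma(x)=\frac1k\sum_{t=0}^{k-1}x^t,\qquad\varphi(x)=\frac{1-\sigma(x)}{1-x}.$$
On $[0,1]$ they satisfy $0\le\sigma\le1$ and $0<\varphi\le k/2$. From $1-x^k=k(1-x)\sigma(x)$ we get
$$\frac1{1-x}=\varphi(x)+\frac{k\sigma(x)^2}{1-x^k}.\tag{3.5}$$

**Algorithm 1.** The random word preconditioner.

1. Set $\mathfrak p_0=0$.
2. For $j=0,\dots,J$, do the following.
   - Set $\mathfrak d_j=\sum_{a\text{ dormant}}w_{a,j}[U_a]$ and $\mathfrak f_j=\mathfrak p_j+\sum_{a\text{ fresh}}w_{a,j}[U_a]$.
   - Set $L_j=L(\mathfrak f_j+\mathfrak d_j)$ and $\Phi_j=I-L_j$.
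   - If $j<J$, form $s$ independent words $W_1,\dots,W_s$, each a product of $k$ independent draws from $\mathfrak f_j+(1-|\mathfrak f_j|)[I]$. Set $\mathfrak p_{j+1}=\frac1{4s}\sum_l[W_l]$.
3. Return the map $C=C^{(0)}$ defined by
$$C^{(J)}=\sum_{t=0}^{k-1}\Phi_J^t,\qquad C^{(j)}=\varphi(\Phi_j)+\frac k4\,\sigma(\Phi_j)\,C^{(j+1)}\sigma(\Phi_j).$$

Only the words are stored. The matrices $\Phi_j$ and $C^{(j)}$ are applied to vectors without being assembled. By construction,
$$\mathfrak f_{j+1}+\mathfrak d_{j+1}=\mathfrak p_{j+1}+\tfrac k4\mathfrak d_j,\qquad|\mathfrak d_j|\le R\tau=\frac{\theta^2}{2k}.\tag{3.6}$$
Thus every level has total mass at most $\frac12$. In particular, the draws are well defined and $0\preceq\Phi_j\preceq I$.

### 3.2. Properties of one coarsening step.

Fix $j<J$ and assume that $L_j$ is invertible. Abbreviate
$$L=L_j,\qquad\Phi=I-L,\qquad D=L(\mathfrak d_j),\qquad\Psi=\Phi+D,\qquad G=I-\Phi^k.$$
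Then $\Psi$ is the mean of one draw, $0\preceq\Psi\preceq I$, and $k\|D\|\le\theta^2$ by (3.6). For $0\le x<1$ we have $1-x^k\ge k(1-x)x^k$, and hence
$$G\succeq L,\qquad G^{-1}\preceq I+k^{-1}L^{-1}.\tag{3.7}$$
We want $4L_{j+1}$ to approximate $G$. Its conditional mean is $G'=I-\Psi^k+kD$, so we first control the effect of the dormant generators.

**Lemma 3.1.** *We have $(1-4\theta)G\preceq G'\preceq(1+4\theta)G$, and*
$$\|L^{1/2}\Psi^tL^{-1/2}\|\le1+\theta\qquad(0\le t\le k).$$

*Proof.* Fix a vector $x$, and let $g=\langle Gx,x\rangle$ and $g'=\langle G'x,x\rangle$. For $0\le t\le k$, the vectors $y_t=\Psi^tx-x$ and $z_t=\Phi^tx-x$ satisfy
$$\|y_t\|^2\le\langle(I-\Psi^k)x,x\rangle\le g',\qquad\|z_t\|^2\le g.$$
Telescoping gives $G-G'=\sum_{t=0}^{k-1}(\Psi^tD\Phi^{k-1-t}-D)$, and therefore
$$g-g'=\sum_{t=0}^{k-1}\big(\langle Dz_{k-1-t},x\rangle+\langle Dx,y_t\rangle+\langle Dz_{k-1-t},y_t\rangle\big).$$
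Moreover, $k^2\|Dx\|^2\le k\|D\|\cdot k\langle Dx,x\rangle\le\theta^2g'$. It follows that
$$|g-g'|\le\theta\sqrt{gg'}+\theta g'+\theta^2\sqrt{gg'}\le3\theta\max\{g,g'\}.$$
Since $(1-3\theta)^{-1}\le1+4\theta$, this proves the first claim.

For the second, let $\alpha^2=\langle(I-\Psi)x,x\rangle$ and $\beta^2=\langle Dx,x\rangle$, so that $\langle Lx,x\rangle=\alpha^2+\beta^2$. As $\|y_t\|^2\le k\alpha^2$, we have $\|D^{1/2}\Psi^tx\|\le\beta+\theta\alpha$. Hence
$$\langle L\Psi^tx,\Psi^tx\rangle\le\alpha^2+(\beta+\theta\alpha)^2\le(1+\theta)^2(\alpha^2+\beta^2).\qquad∎$$

The quantity that governs the sampling error is
$$\rho_j=\Big\|\int b(U)L_j^{-1}b(U)^*\,d\mathfrak f_j(U)\Big\|.$$
We call level $j$ *regular* if $L_j$ is invertible and

- (R1) $\|L_j^{-1}\|\le\max\{16,2^{-j}\kappa_0\}$,
- (R2) $\|b(U)L_j^{-1/2}\|^2\le4k\rho$ for all $U$ in the support of $\mathfrak f_j$,
- (R3) $\rho_j\le\rho$.

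If $a$ is fresh on level $j$, then $L_j\succeq\frac12w_{a,j}b(U_a)^*b(U_a)$. By (3.2),
$$\|b(U_a)L_j^{-1/2}\|^2=\|b(U_a^*)L_j^{-1/2}\|^2\le2/w_{a,j}\le4k\rho.\tag{3.8}$$
So a fresh generator satisfies (R2) and contributes at most $2$ to $\rho_j$. In particular, level $0$ is regular.

The next lemma is the central estimate. The coefficient of $\rho_j$ in it is close to one, which prevents exponential growth over the levels. Probabilities and expectations are conditional on levels $0,\dots,j$.

**Lemma 3.2.** *Let level $j$ be regular, let $W$ be one of the words drawn on it, and put $X(W)=b(W)G^{-1}b(W)^*$. Then $\|X(W)\|\le4\kappa_0$, and*
$$\|\mathbb E X(W)\|\le(1+\theta)^2\rho_j+3,\qquad\mathbb P\{\|X(W)\|>100h^2\rho\}\le2Ne^{-h}.$$

We use the matrix Freedman inequality [22, Corollary 1.3] in the following form. Let $\Delta_t\in\mathbb C^{N\times N}$ be finitely many martingale differences with $\|\Delta_t\|\le K$. Suppose that $\sum_t\mathbb E_{t-1}\Delta_t\Delta_t^*$ and $\sum_t\mathbb E_{t-1}\Delta_t^*\Delta_t$ both have norm at most $v$ almost surely. Then
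$$\mathbb P\Big\{\Big\|\sum_t\Delta_t\Big\|\ge u\Big\}\le2N\exp\Big(-\frac{u^2}{2v+2Ku/3}\Big).\tag{3.9}$$

*Proof.* The first bound follows from $\|b(W)\|\le2$, $G\succeq L$, and (R1).

For a single draw $Z$, we have $Z-\Psi=b(Z)-\mathbb E\,b(Z)$. Centering decreases the second moment, and $b(I)=0$. Together with (R2), this gives
$$\mathbb E(Z-\Psi)L^{-1}(Z-\Psi)^*\preceq\rho_jI,\qquad\|(Z-\Psi)L^{-1/2}\|\le4\sqrt{k\rho}.$$
Since $Z$ is unitary, also $\mathbb E(Z-\Psi)^*(Z-\Psi)=I-\Psi^2\preceq2L$.

Write $W=Z_1\cdots Z_k$ and $Y=k^{-1/2}(W-\Psi^k)L^{-1/2}$. Then $Y=\sum_{t=1}^k\Delta_t$ with the martingale differences
$$\Delta_t=k^{-1/2}\,Z_1\cdots Z_{t-1}\cdot(Z_t-\Psi)L^{-1/2}\cdot L^{1/2}\Psi^{k-t}L^{-1/2}.$$
The product $Z_1\cdots Z_{t-1}$ is unitary and known at time $t-1$. The last factor is deterministic and has norm at most $1+\theta$ by Lemma 3.1. Consequently,
$$\sum_t\mathbb E_{t-1}\Delta_t\Delta_t^*\preceq(1+\theta)^2\rho_jI,\qquad\sum_t\mathbb E_{t-1}\Delta_t^*\Delta_t\preceq2(1+\theta)^2I,\qquad\|\Delta_t\|\le6\sqrt\rho.$$
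The first inequality gives $\mathbb E YY^*\preceq(1+\theta)^2\rho_jI$. By (R3), we may apply (3.9) with $v=2\rho$, and we obtain
$$\mathbb P\{\|Y\|\ge6h\sqrt\rho\}\le2N\exp\Big(-\frac{9h^2}{1+6h}\Big)\le2Ne^{-h}.\tag{3.10}$$

Now split $b(W)=(W-\Psi^k)-(I-\Psi^k)$ into its centered part and its mean. By (3.7),
$$(W-\Psi^k)G^{-1}(W-\Psi^k)^*\preceq YY^*+(W-\Psi^k)(W-\Psi^k)^*.$$
The last term has norm at most $4$ and mean $I-\Psi^{2k}\preceq I$. Furthermore, $(I-\Psi^k)^2\preceq G'\preceq2G$, so $\|(I-\Psi^k)G^{-1/2}\|^2\le2$. The mixed terms vanish in expectation, which proves the bound for $\mathbb E X(W)$. Finally,
$$\|X(W)\|\le2(\|Y\|^2+4)+4,$$
and outside the event in (3.10) this is at most $72h^2\rho+12\le100h^2\rho$. ∎

**Lemma 3.3.** *Let level $j$ be regular, and let $R_{j+1}$ be the number of fresh generators on level $j+1$. With probability at least $1-2N(s+2)e^{-h}$,*
$$(1-5\theta)G\preceq4L_{j+1}\preceq(1+5\theta)G,\tag{3.11}$$
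*level $j+1$ satisfies* (R1) *and* (R2)*, and*
$$\rho_{j+1}\le e^{8\theta}(\rho_j+3+\theta\rho)+2R_{j+1}.\tag{3.12}$$

*Proof.* Put $\Xi=100h^2\rho$ and consider the positive semidefinite random matrices
$$M_1(W)=G^{-1/2}(I-\operatorname{Re}W)G^{-1/2},\qquad M_2(W)=\frac{X(W)+X(W^*)}{2\rho}.$$
By (3.2), both have norm at most $\|X(W)\|=\|X(W^*)\|$. The words $W$ and $W^*$ have the same distribution. Lemmas 3.1 and 3.2 therefore show that both means have norm at most $2$.

Replace $M_1$ and $M_2$ by zero when $\|X(W)\|>\Xi$. This decreases their means, and by Lemma 3.2 and (3.4) the change has norm at most $8N\kappa_0e^{-h}\le\theta/2$. Apply (3.9) to the centered average of $s$ independent truncated copies, with $K=\Xi/s$, $v=2\Xi/s$, and $u=\theta/2$. For each of the two matrices, the failure probability is at most
$$2N\exp\big(-s\theta^2/(20\Xi)\big)=2Ne^{-h}.$$
The probability that some $W_l$ is truncated is at most $2Nse^{-h}$. With the asserted probability, we therefore have $\|X(W_l)\|\le\Xi$ for all $l$, and both empirical averages are within $\theta$ of the untruncated means. Assume this event.

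For $M_1$, it says that $-\theta G\preceq4L(\mathfrak p_{j+1})-(I-\Psi^k)\preceq\theta G$. By (3.6), $4L_{j+1}=4L(\mathfrak p_{j+1})+kD$, so Lemma 3.1 yields (3.11).

In particular, $L_{j+1}^{-1}\preceq8G^{-1}$. By (3.7),
$$\|L_{j+1}^{-1}\|\le8+\tfrac14\|L^{-1}\|\le\max\{16,\tfrac12\|L^{-1}\|\},$$
which gives (R1). For the new words and their adjoints, the quantity in (R2) is at most $8\Xi=4k\rho$. The fresh generators are covered by (3.8).

By (3.11), the contribution of $\mathfrak p_{j+1}$ to $\rho_{j+1}$ is at most
$$\frac\rho{1-5\theta}\Big\|\frac1s\sum_lM_2(W_l)\Big\|\le\frac{(1+\theta)^2\rho_j+3+\theta\rho}{1-5\theta}.$$
Since $(1+\theta)^2/(1-5\theta)\le e^{8\theta}$, this and (3.8) prove (3.12). ∎

### 3.3. Accuracy and cost of the preconditioner.

We can now combine the levels.

**Theorem 3.4.** *Assume* (3.1)*, and let $\ell_0=\log(NR\kappa_0/\eta)$. Algorithm* 1 *uses $O(R\ell_0^{10})$ multiplications in the group generated by the $U_a$. Evaluating $Cv$ takes $O(R\ell_0^{10})$ vector operations and applications of stored group elements or their adjoints. The matrix $C$ is always Hermitian positive definite, with $\|C\|\le k^{J+1}$. With probability at least $1-\eta$,*
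$$\tfrac78L_0^{-1}\preceq C\preceq\tfrac98L_0^{-1}.$$

*Remark.* The random choices depend only on $N$, $\kappa_0$, $\eta$, and the weights. The algorithm never inspects the matrices, so it preserves any structure that is closed under products and adjoints.

*Proof.* Forming the words takes at most $Jks$ multiplications. An application of $C$ uses each $\Phi_j$ at most $3k$ times, and $\Phi_j$ has $O(s+R)$ terms. Both counts are $O(RJ^5h^5)=O(R\ell_0^{10})$. Definiteness and the bound $\|C^{(j)}\|\le k^{J-j+1}$ follow by downward induction from $0\preceq\Phi_j\preceq I$ and the bounds for $\sigma$ and $\varphi$.

Each generator is fresh at most once. As long as the events of Lemma 3.3 occur, (3.12) therefore gives
$$\rho_j\le e^{8\theta J}\big(2R+J(3+\theta\rho)\big)\le4R+6J+\rho/25\le\rho,$$
where we used $\rho=2500RJ^2$. Thus the next level is regular, and the lemma applies again. By (3.4), inequality (3.11) holds for all $j<J$ with probability at least $1-\eta$.

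In that event, $\|L_J^{-1}\|\le16$, so $\|\Phi_J^k\|\le(15/16)^{200}<0.01$. This gives $0.99L_J^{-1}\preceq C^{(J)}\preceq L_J^{-1}$. By (3.5),
$$L_j^{-1}=\varphi(\Phi_j)+k\,\sigma(\Phi_j)(I-\Phi_j^k)^{-1}\sigma(\Phi_j),$$
and both summands are positive semidefinite. Comparing with the recursion for $C^{(j)}$ and using (3.11), we obtain by induction
$$0.99(1+5\theta)^{-J}L_0^{-1}\preceq C\preceq(1-5\theta)^{-J}L_0^{-1}.$$
Since $5\theta J=1/10$, the left constant exceeds $7/8$ and the right one is at most $10/9$. ∎

## 4. Preconditioning the micro-equations of ALS and MALS.

We return to (2.1). The Galerkin projection turns unitary factors into contractions, and it does not commute with squaring. Nevertheless, the projection of a dominant operator can be brought into the form (3.1), up to a small constant, with Kronecker products as generators.

### 4.1. The condition number estimate.

The following theorem is our main result.

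**Theorem 4.1.** *Let $A$ be symmetric positive definite. Let $B$ be dominant with $R$ terms and bounds* (2.4)*, and suppose that $\gamma_0B\preceq A\preceq\gamma_1B$ with $\gamma_0>0$. Let $P$ be as in* (2.1)*, put $B_i=P^TBP$, and let $\varepsilon,\eta\in(0,\frac12]$. From the reduced data* (2.5) *and the numbers $w_a,\lambda,\Lambda$, a randomized algorithm constructs a real symmetric positive definite operator $C_i$ with the following properties.*

(a) *With probability at least $1-\eta$,*
$$(1+\varepsilon)^{-1}B_i^{-1}\preceq C_i\preceq B_i^{-1}.\tag{4.1}$$
*In this event, the eigenvalues of $C_iA_i$ lie in $[\gamma_0/(1+\varepsilon),\gamma_1]$, and*
$$\operatorname{cond}(C_iA_i)\le(1+\varepsilon)\operatorname{cond}(B^{-1}A).$$

(b) *Setting up $C_i$ and applying it to a vector each take*
$$O\big(R\,\mathcal W\,\log^{10}(NR\kappa/\eta)\,\log(1/\varepsilon)\big)$$
*operations. If all ranks are at most $r$ and all mode sizes at most $n$, then $\mathcal W=O(r^3n+r^2n^2+n^3)$ for ALS and $\mathcal W=O(r^3n^2+r^2n^3)$ for MALS.*

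(c) *If $B$ has monomial site factors, then $\mathcal W$ in* (b) *may be replaced by $r^3n$ for ALS and by $r^3n^2$ for MALS.*

*Remark.* The iterate is arbitrary, and the factors $P_\nu$ need only have full column rank. The bound in (a) does not otherwise depend on $d$, $n$, $r$, or $\operatorname{cond}A$. The operator $B$ must be supplied in the form (2.3); the algorithm does not search for it.

*Proof.* *Step 1: projection.* Define
$$Z_\nu=(F_\nu^*F_\nu)^{1/2},\qquad Q_\nu=F_\nu Z_\nu^{-1},\qquad Z=\bigotimes_\nu Z_\nu,\qquad Q=\bigotimes_\nu Q_\nu.$$
Each $Q_\nu$ is an isometry, and $EP=QZ$. The matrices $\tilde T_{a,\nu}=Q_\nu^*T_{a,\nu}Q_\nu$ are contractions, and the matrices $\tilde H_{a,\nu}=Q_\nu^*H_{a,\nu}Q_\nu$ are Hermitian. Let $\tilde T_a$ and $\tilde H_a$ be the corresponding Kronecker products and Kronecker sums.

In the expansions of $(H_aQ)^*(H_aQ)$ and of $\tilde H_a^2$, the terms involving two different blocks agree. The terms involving only block $\nu$ differ by
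$$K_{a,\nu}=(H_{a,\nu}Q_\nu)^*(I-Q_\nu Q_\nu^*)(H_{a,\nu}Q_\nu)\succeq0.$$
For each $\nu$, regard $(\sum_aK_{a,\nu})^{1/2}$ as one more Hermitian Kronecker sum, acting only on block $\nu$. Then
$$B_i=Z\tilde BZ,\qquad\tilde B=\sum_{a\in\mathcal A}w_a(I-\operatorname{Re}\tilde T_a)+\sum_{a\in\mathcal A''}\tilde H_a^2,\tag{4.2}$$
where $|\mathcal A''|=|\mathcal A'|+q$. By (2.4), $\lambda I\preceq\tilde B\preceq\Lambda I$. All factors in (4.2) are obtained from (2.5) in $O(R\sum_\nu m_\nu^3)$ operations.

*Step 2: unitary generators.* A square contraction with singular value decomposition $X\Sigma Y^*$ is the mean of the two unitary matrices $X(\Sigma\pm\mathrm i(I-\Sigma^2)^{1/2})Y^*$. Hence each $\tilde T_a$ is the mean of $2^q$ Kronecker products of unitary matrices.

For $a\in\mathcal A''$, the matrix $U_a=\exp(\mathrm i\tilde H_a/\sqrt\Lambda)$ is also a Kronecker product of unitary matrices. All terms of $\tilde B$ are positive semidefinite, so $\tilde H_a^2\preceq\Lambda I$. The inequality $\frac{11}{12}x^2\le2(1-\cos x)\le x^2$ for $|x|\le1$ gives
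$$\tfrac{11}{12}\tilde H_a^2\preceq2\Lambda(I-\operatorname{Re}U_a)\preceq\tilde H_a^2.$$
These substitutions produce an operator $\hat B$ with $\frac{11}{12}\tilde B\preceq\hat B\preceq\tilde B$. It is a weighted sum of at most $2^qR+q$ terms $I-\operatorname{Re}U$, with total weight at most $2\Lambda(R+q)$. With $\omega=4\Lambda(R+q)$, the matrix $L_0=\hat B/\omega$ satisfies (3.1) for $\kappa_0=16(R+q)\kappa$.

*Step 3: inversion.* Let $C$ be given by Theorem 3.4, and let $\hat C$ be the entrywise real part of $\omega^{-1}Z^{-1}CZ^{-1}$. Complex conjugation preserves the semidefinite order, and $B_i$ is real. Thus $\hat C$ is always symmetric positive definite, and with probability at least $1-\eta$,
$$\tfrac12B_i^{-1}\preceq\hat C\preceq\tfrac32B_i^{-1}.$$
Choose the least odd $p$ with $2^{-p}\le\varepsilon/3$, and set
$$C_i=\frac1{1+2^{-p}}\sum_{t=0}^{p-1}(I-\hat CB_i)^t\hat C.$$
Then
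$$B_i^{1/2}C_iB_i^{1/2}=\frac{I-(I-B_i^{1/2}\hat CB_i^{1/2})^p}{1+2^{-p}}.$$
This matrix is always symmetric positive definite, because $p$ is odd. In the event above, its eigenvalues lie between $(1-2^{-p})/(1+2^{-p})\ge(1+\varepsilon)^{-1}$ and $1$. This proves (4.1). The rest of (a) follows from $\gamma_0B_i\preceq A_i\preceq\gamma_1B_i$, with optimal $\gamma_0$ and $\gamma_1$ for the last assertion.

*Step 4: cost.* Every word in the generators is a Kronecker product of $q$ matrices of orders $m_\nu$. Each operation counted in Theorem 3.4 therefore costs $O(\mathcal W)$. By (4.2), an application of $B_i$ costs $O(R\mathcal W)$. This proves (b).

In the situation of (c), we have $Z_\nu=Q_\nu=I$ and $K_{a,\nu}=0$ on the site blocks. There, $T_{a,\nu}$ is a permutation matrix times a diagonal contraction, so its two unitary matrices in Step 2 can be chosen monomial. The exponentials of the $H_{a,\nu}$ are diagonal. Thus all words have monomial site factors. Such factors are multiplied in $O(n)$ operations and applied in $O(N)$ operations, while the two outer factors cost $O(r^3+Nr)$. ∎

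### 4.2. Arbitrary positive definite operators.

Every symmetric positive definite TT operator becomes dominant after a shift. Indeed, write $A=-\sum_aw_aT_a$ with Kronecker products of contractions $T_a$. Then
$$A+\Big(\sum_aw_a\Big)I=\sum_aw_a(I-\operatorname{Re}T_a).$$
This particular shift is at least $\Lambda_{\max}$ and gains nothing. Smaller shifts measure how far $A$ is from being dominant.

**Corollary 4.2.** *Let $A$ be symmetric positive definite, and let $B=A+\delta I$ with $\delta\ge0$ be given in dominant form. With the cost and probability of Theorem* 4.1*,*
$$\frac{A_i^{-1}}{(1+\varepsilon)(1+\delta/\Lambda_{\min})}\preceq C_i\preceq A_i^{-1}.\tag{4.3}$$

*Proof.* Combine (4.1) with $A\preceq B\preceq(1+\delta/\Lambda_{\min})A$. ∎

Thus the ratio $\Lambda_{\max}/\Lambda_{\min}$ in (1.1) is replaced by $1+\delta/\Lambda_{\min}$, and $\Lambda_{\max}$ enters only through the logarithms in the cost.

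## 5. Assembly and complexity of the preconditioned micro-iterations.

For the operators of section 2.3, the reduced data are ordinary interface matrices. In example (a), they are those of $K$. In examples (b) and (c), the four matrices in (2.5) are projections of TT operators of ranks at most $1$, $1$, $2$, and $3$. The recursions of [7, section 5.1] update them during the sweep, so no object of size $n^d$ is needed.

Let $\gamma=\operatorname{cond}(B^{-1}A)$, and take $\varepsilon=\frac12$. In the event (4.1), preconditioned conjugate gradients reduce the error of (2.1) in the energy norm by a factor $\xi\le\frac12$ within $O(\sqrt\gamma\log(1/\xi))$ iterations. If $A$ itself is dominant, the complete solution of an ALS micro-system therefore takes
$$O\big(R(r^3n+r^2n^2+n^3)\log^{10}(rnR\kappa/\eta)\log(1/\xi)\big)$$
operations. With monomial site factors, the first parenthesis becomes $r^3n$. By comparison, (1.1) guarantees $O(\sqrt{\operatorname{cond}A}\log(1/\xi))$ applications of $A_i$.

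Keeping all factors separate matters for these counts. If two blocks were merged to obtain a matrix equation, its coefficients would have order $rn$. One classical product of such dense matrices already costs $r^3n^3$ operations. Likewise, at an inner node of a binary tree we have $\mathcal W=O(r^4)$, whereas one product of merged factors costs $r^6$.

Fresh random numbers are drawn in each micro-iteration. If the $t$th one uses the failure probability $\eta/(2t^2)$, then (4.1) holds throughout the entire run with probability at least $1-\eta$. Even when (4.1) fails, $C_i$ is positive definite. Conjugate gradients started from the current component therefore never increase the energy.

## 6. Limits of preconditioning.

We show first that the usual local preconditioners cannot replace the one constructed here. We then turn to operators without dominance. Both examples have $d=2$ and full TT rank, with the identity as right component, so that the first ALS micro-matrix is $A$ itself.

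### 6.1. Separable preconditioners.

Call $C$ *separable* if it is a sum of Kronecker products of two Hermitian positive semidefinite matrices. This includes every change of basis in the factors, possibly followed by Jacobi or block Jacobi scaling along one factor. It also includes the inverse of every positive definite sum of two Kronecker products with Hermitian factors. Indeed, a partial trace shows that some real combination of the two right factors is positive definite. A congruence in the right factor then makes the operator block diagonal.

**Lemma 6.1.** *There are dominant operators $A$ with three terms and arbitrarily large condition number such that $\operatorname{cond}(CA)\ge\frac16\operatorname{cond}A$ for every separable positive definite $C$.*

*Proof.* For $\mu>0$, let
$$A=\mu I+(I-X\otimes X)+(I-Y\otimes Y),\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad Y=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
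Its eigenvalues are $\mu$, $2+\mu$, $2+\mu$, and $4+\mu$. The first belongs to $\psi=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$. Since $|\langle\psi,u\otimes v\rangle|^2\le\frac12\|u\|^2\|v\|^2$, separability gives $\langle C\psi,\psi\rangle\le\frac12\operatorname{tr}C$. One of the other three vectors $\phi$ of an orthonormal eigenbasis therefore satisfies $\langle C\phi,\phi\rangle\ge\frac13\langle C\psi,\psi\rangle$. Testing $A^{1/2}CA^{1/2}$ with $\phi$ and $\psi$ yields
$$\operatorname{cond}(CA)\ge\frac{2+\mu}{3\mu}\ge\frac{4+\mu}{6\mu}.\qquad∎$$

Tensoring $X$ and $Y$ with identity matrices gives examples of arbitrarily large size, since the argument can be restricted to one copy of this invariant subspace.

### 6.2. A lower bound for general operators.

Consider operators $A(x,y)$ whose left Kronecker factors depend on data $x$ and whose right factors depend on data $y$. A *blockwise scheme of length $s$* draws a random seed independent of $(x,y)$ and evaluates $Cv=v_s$ by
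$$v_0=v,\qquad v_t=(E_t\otimes F_t)v_{t'}+(E_t'\otimes F_t')v_{t''},\qquad t',t''<t.$$
The indices may depend on the seed. The matrices $E_t,E_t'$ may depend arbitrarily on the seed and $x$, and $F_t,F_t'$ on the seed and $y$.

For fixed weights and spectral bounds, the preconditioner of section 4 is such a scheme. So are polynomial preconditioners and exponential sums with prescribed coefficients. Operations that combine the data of both factors, such as elimination on the assembled matrix, are outside the model.

**Theorem 6.2.** *Let $0<\mu\le1$, $s\ge1$, and $K\ge2$. There are $m=O(s+\log K)$ and symmetric positive definite operators $A(x,y)$ on $\mathbb R^m\otimes\mathbb R^m$ with the following properties.*

(a) *Each has TT rank at most five, $\Lambda_{\min}=\mu$, and $\Lambda_{\max}\le5$. For a common $\delta\in[0,6]$, each $A+\delta I$ is dominant with two terms.*

(b) *Suppose that a blockwise scheme of length $s$ always returns a Hermitian $C$ with $0\preceq C\preceq KI$. Suppose also that, for a fixed $\alpha>0$ and each $(x,y)$, it satisfies $\alpha A^{-1}\preceq C\preceq A^{-1}$ with probability at least $1-1/K$. Then, with an absolute constant $c>0$,*
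$$\frac1\alpha\ge\frac{c}{\mu\,(s+\log K)^2}.$$

*Remark.* Here $\operatorname{cond}A\le5/\mu$ and $1+\delta/\Lambda_{\min}\le7/\mu$. Consider schemes as in (b) for which $s$ and $\log K$ are polylogarithmic. Such schemes cannot improve the spectral inclusion behind (1.1), or the bound (4.3), by more than a polylogarithmic factor for all operators. The construction combines a clock, as in [9], with the discrepancy bound for the inner product function [5].

*Proof.* Let $p$ be the least positive integer with $2^p>2^sp^2K^2$, and put $m=3p$. Let $S$ be the truncated shift, $Se_t=e_{t+1}$ for $t<m$ and $Se_m=0$. For $x,y\in\{0,1\}^p$, let $X$ and $Y$ be the diagonal matrices with entries $x_t$ and $y_t$ in position $p+t$ and zeros elsewhere. Define
$$T=(S\otimes S)(I-2X\otimes Y),\qquad A(x,y)=\Big(2\cos\frac\pi{m+1}+\mu\Big)I-T-T^T.$$
This is a sum of five Kronecker products. For $\delta=6-2\cos\frac\pi{m+1}-\mu$,
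$$A+\delta I=2\big(I-\operatorname{Re}(S\otimes S)\big)+4\big(I-\operatorname{Re}(-SX\otimes SY)\big).$$

The span of the $e_a\otimes e_b$ with fixed $a-b$ is invariant. On it, $T+T^T$ is the adjacency matrix of a signed path with $m'\le m$ vertices. A diagonal change of signs removes the edge signs, so its eigenvalues are $2\cos\frac{\pi t}{m'+1}$ for $t=1,\dots,m'$. This proves (a).

Let $\mathcal D=\operatorname{span}\{e_t\otimes e_t\}$ and $\chi=(-1)^{x\cdot y}$. The eigenvalue $\mu$ has the unit eigenvector
$$\psi=\sqrt{\tfrac2{m+1}}\sum_{t=1}^m\epsilon_t\sin\tfrac{\pi t}{m+1}\;e_t\otimes e_t,$$
where the signs satisfy $\epsilon_t=1$ for $t\le p$ and $\epsilon_t=\chi$ for $t>2p$. All other eigenvalues on $\mathcal D$ are at least
$$2\cos\tfrac\pi{m+1}-2\cos\tfrac{2\pi}{m+1}\ge\frac{12}{(m+1)^2}.$$
Let $u$ and $v$ be the normalized sums of $\sin\frac{\pi t}{m+1}\,e_t\otimes e_t$ over $t\le p$ and over $t>2p$, respectively. They do not depend on $(x,y)$, and
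$$u=w\psi+u',\qquad v=\chi w\psi+v',$$
where $w>0$ and $u',v'\in\mathcal D\cap\psi^\perp$ have norm at most one. From $\sin z\ge2z/\pi$ on $[0,\pi/2]$ we get
$$w^2\ge\frac8{(m+1)^3}\sum_{t\le p}t^2\ge\frac1{24}.$$

For a scheme as in (b), the mean $\bar C=\mathbb E C$ satisfies
$$\tfrac\alpha2A^{-1}\preceq\bar C\preceq A^{-1}+I\preceq6A^{-1}.$$
Put $\Gamma=(m+1)^2/2$ and $z=w^2\langle\bar C\psi,\psi\rangle\ge\alpha/(48\mu)$. Both $\langle\bar Cu',u'\rangle$ and $\langle\bar Cv',v'\rangle$ are at most $\Gamma$. The Cauchy–Schwarz inequality for $\bar C$ gives
$$\chi\operatorname{Re}\langle\bar Cu,v\rangle\ge z-2\sqrt{z\Gamma}-\Gamma.$$
Suppose that $\alpha/(48\mu)\ge16\Gamma$. Then the right-hand side is at least $7\Gamma\ge1$ for every $(x,y)$. For some value of the seed, the matrix $f(x,y)=\langle C(x,y)u,v\rangle$ therefore satisfies
$$\Big|\sum_{x,y}(-1)^{x\cdot y}f(x,y)\Big|\ge4^p.\tag{6.1}$$

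For this seed, $C$ is a sum of at most $2^s$ products $E(x)\otimes F(y)$. Each of $u$ and $v$ is a sum of $p$ elementary tensors, so $f$ has rank at most $2^sp^2$. Its entries are bounded by $K$, so its nuclear norm is at most $2^{s/2}p\cdot2^pK$. The Hadamard matrix $((-1)^{x\cdot y})$ has spectral norm $2^{p/2}$. Hence (6.1) implies $2^p\le2^sp^2K^2$, contrary to the choice of $p$. It follows that $\alpha<384\mu(m+1)^2$, which proves (b). ∎

## 7. Conclusion and outlook.

The condition number of the ALS and MALS micro-systems can be measured against any given dominant operator in place of the identity. The price is a polylogarithmic number of operations with Kronecker products per term. For dominant operators, this yields condition number $1+\varepsilon$ with high probability, also in cases where every separable preconditioner leaves it proportional to $\operatorname{cond}A$. Within the model of section 6.2, no such result holds for all positive definite operators.

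The analysis concerns the inner systems in exact arithmetic and gives no new rate for the outer sweeps. The parameters (3.3) were chosen for a short proof, and we have not tested how far they can be reduced. It also remains open whether a nearly optimal dominant comparison operator can be found automatically from the TT components of $A$.
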